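# Beating the Order of Multistep Diffusion Solvers by Scheduling Alone: The Gaussian Case

Claude

*Autonomous unpublished manuscript*

## Abstract

The extent to which time discretization alone can accelerate a fixed diffusion solver is studied for centered Gaussian sources with exact denoising. For the first-order sampler, Sun, Poor and Zhang found a Kullback-Leibler (KL) divergence of order $N^{-2}$ after $N$ steps, with the schedule controlling only its coefficient. We consider the multistep solvers that extrapolate the data prediction by a Lagrange polynomial in log-SNR, and show that scheduling gives faster than polynomial convergence at every fixed order $p\ge2$. Suppose that one grid, of unrestricted range, must attain KL divergence $\varepsilon^2$ per dimension for all covariance spectra in $[1/\kappa,1]$. For the third-order solver, a fixed-point argument gives such a grid with $O(\log^2(\kappa/\varepsilon))$ steps. When $\log\kappa$ and $\log(1/\varepsilon)$ are comparable, this is within a constant factor of the optimum over all linear samplers with predetermined coefficients. For the second-order solver, the least number of steps is $\min\{\varepsilon^{-1/2},\kappa^{1/6}\}$ up to a factor $(\kappa/\varepsilon)^{o(1)}$, and the lower bound holds for every grid. Finally, for generic Gaussian sources, the third-order solver asymptotically favors the uniform log-SNR grid over the power-uniform grids that the first-order analysis selects.

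## I. Introduction

Diffusion models [2], [3] generate samples by integrating a differential equation from noise to data. Their cost is the number of function evaluations (NFEs) of a denoiser. Once a solver such as DDIM [4], DPM-Solver [5], [6] or UniPC [7] is chosen, the remaining freedom is the time grid, and much effort has gone into selecting it [8], [9].

Gaussian sources allow this choice to be analyzed exactly [1], [10]–[12]. Sun, Poor and Zhang [1] expand the KL divergence of DDIM and minimize the coefficient of its $N^{-2}$ term for a single eigenvalue, obtaining a tangent law. They then use the first-order formula to select grids for DPM-Solver++ and UniPC. Their variational problem has a positive minimum because every DDIM step errs in the same direction. This raises the question of how far the same optimization can go for a multistep solver.

Existing results suggest that the order of the solver fixes the rate. The guarantees in [5]–[7] are algebraic in $N$. Jiao et al. [13] use Gaussian examples to show that the orders of DDIM and of a second-order noise-prediction solver are sharp when all log-SNR steps are $O(1/N)$. Polylogarithmic complexity has instead been obtained by changing the solver, through collocation [14] or, for Gaussians, through coefficients taken from rational approximation [15], [16].

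In this work the solver is held fixed and only its time steps move. We treat the $p$-step Lagrange solver in the form given by Xue et al. [8]. Let $N_p(\kappa,\varepsilon)$ be the least NFE with which one grid gives KL divergence at most $\varepsilon^2$ per dimension, under exact denoising, for all centered Gaussian sources with spectrum in $[1/\kappa,1]$. For the orders used in practice, the results are as follows.

| Order $p$ | NFEs given by the order, up to logarithms | $N_p(\kappa,\varepsilon)$ |
|---|---|---|
| 1 | $\varepsilon^{-1}$ | $\Omega(\varepsilon^{-1})$, from [1] |
| 2 | $\varepsilon^{-1/2}$ | $\min\{\varepsilon^{-1/2},\kappa^{1/6}\}\,(\kappa/\varepsilon)^{o(1)}$, Theorems 1 and 2 |
| 3 | $\varepsilon^{-1/3}$ | $O(\log^2(\kappa/\varepsilon))$, Theorem 1 |

The first result is a construction. For every $p\ge2$ the local error changes sign along the trajectory, and a positive profile of step sizes cancels its leading term for all eigenvalues simultaneously. We perturb this profile until the entire error is exponentially small. Acceleration through step sizes alone has a precedent in gradient descent [17], although the mechanism there is different.

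The second result is a converse. For $p=2$, cancellation forces the steps to shrink like the cube root of the noise level, which costs $\kappa^{1/6}$ steps across the spectrum. We prove that no grid improves this exponent, whatever its step sizes and step ratios.

The classical tools used are the error analysis of Adams methods [18], the inversion of the Stieltjes transform [19], the de la Vallée Poussin kernel, and Schauder's fixed-point theorem.

*Notation:* Positive constants $c,C$ may change from line to line. They may depend on $p$, but not on $\kappa$, $\varepsilon$ or the grid. We write $f\asymp g$ when $cg\le f\le Cg$. Logarithms are natural.

## II. Preliminaries

For the forward process $\mathbf x_t=\alpha_t\mathbf x_0+\sigma_t\boldsymbol\epsilon$, put $\lambda=\log(\alpha/\sigma)$ and $\mathbf y=\mathbf x/\alpha$. In both the variance-preserving and variance-exploding settings, the probability flow is

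$$
\frac{\mathrm d\mathbf y}{\mathrm d\lambda}=\mathbf D(\mathbf y,\lambda)-\mathbf y,\qquad \mathbf D(\mathbf y,\lambda)=\mathbb E[\mathbf x_0\mid \mathbf x_0+e^{-\lambda}\boldsymbol\epsilon=\mathbf y].\tag{1}
$$

A *grid* is any real sequence of nodes $\lambda_1<\dots<\lambda_N$, with steps $h_j=\lambda_{j+1}-\lambda_j$. The solver of order $p$ starts from $\mathbf y_1=e^{-\lambda_1}\mathbf z$ with $\mathbf z\sim\mathcal N(\mathbf 0,\mathbf I)$. It evaluates $\mathbf D_j=\mathbf D(\mathbf y_j,\lambda_j)$ and sets

$$
\mathbf y_{j+1}=e^{-h_j}\mathbf y_j+\int_{\lambda_j}^{\lambda_{j+1}}e^{\lambda-\lambda_{j+1}}P_j[\mathbf D_i](\lambda)\,\mathrm d\lambda .\tag{2}
$$

Here $P_j[f_i]$ is the Lagrange polynomial with values $f_i$ at the last $\min(j,p)$ nodes $\lambda_i$, $i\le j$. The output is $\mathbf D_N$, so the NFE is $N$.

For $p=1$ this is DDIM. In general it is the UniPC predictor, apart from a special choice of coefficient made there at order two [8, Remark 1]. DPM-Solver++ uses closely related coefficients. All our statements concern (2) as written.

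Let the source be $q_0=\mathcal N(\mathbf 0,\boldsymbol\Sigma)$ on $\mathbb R^k$, and write each eigenvalue as $\mu=e^{-2x}$. The interval $[1/\kappa,1]$ becomes $x\in[0,L]$ with $L=\frac12\log\kappa$. Define

$$
t_j=\lambda_j-x,\qquad s(t)=\frac1{1+e^{-2t}},\qquad \bar s=1-s,\qquad \phi=\sqrt s,
$$

and write $s_j=s(t_j)$, and similarly $\bar s_j$ and $\phi_j$.

The solver decouples in the eigenbasis. After a coordinate is divided by $\sqrt\mu$ times its initial Gaussian variable, it obeys (2) with $y_1=e^{-t_1}$ and $D_j=s_jy_j$. Call $G(x)=D_N$ the *gain*. As in [1, (26)], the output law $\hat p_0$ satisfies

$$
D_{\rm KL}(\hat p_0\|q_0)=\frac12\sum_{\ell=1}^k\left(G(x_\ell)^2-1-\log G(x_\ell)^2\right).\tag{3}
$$

**Definition 1.** For $\kappa\ge1$ and $0<\varepsilon\le\frac12$, $N_p(\kappa,\varepsilon)$ is the least $N$ for which some grid makes (3) at most $k\varepsilon^2$ for all $k$ and all spectra in $[1/\kappa,1]$.

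The function $\frac12(g^2-1)-\log g$ has second derivative $1+g^{-2}$. Hence $|G-1|\le\varepsilon/2$ on $[0,L]$ is sufficient for this requirement, and $\bigl||G|-1\bigr|\le2\varepsilon$ is necessary.

**Remark (First order).** Put $\tan\varphi_j=e^{t_j}$, $\varphi_0=0$ and $\varphi_{N+1}=\pi/2$. In polar form (see also [20]), Lemma 1 of [1] reads $G=\prod_{j=0}^N\cos(\varphi_{j+1}-\varphi_j)$. Concavity of $\log\cos$ gives $G\le\cos^{N+1}\frac{\pi}{2N+2}$, so $N_1\ge c/\varepsilon$.

## III. Error Kernel and Expansion of the Gain

This section extends the error expansion of [1] to order $p$ and to complex $x$.

The pair $y=1/\phi$, $D=\phi$ solves (1). Put $a_j=\phi_jy_j$, so that $D_j=\phi_ja_j$, $a_1=\phi(-t_1)$ and $G=\phi_Na_N$. Subtracting $a_j$ times the exact solution from (2) gives

$$
a_{j+1}-a_j=-\tau_ja_j+\phi_{j+1}\int_{\lambda_j}^{\lambda_{j+1}}e^{\lambda-\lambda_{j+1}}P_j[\phi_i(a_i-a_j)]\,\mathrm d\lambda,\tag{4}
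$$

where the local error is

$$
\tau_j=\phi_{j+1}\int_{\lambda_j}^{\lambda_{j+1}}e^{\lambda-\lambda_{j+1}}\bigl(\phi(\lambda-x)-P_j[\phi_i]\bigr)\,\mathrm d\lambda .\tag{5}
$$

Accordingly, define the error kernel and its operator by

$$
K_p=\phi\,\phi^{(p)},\qquad (\mathcal K_pw)(x)=\int_{\mathbb R}K_p(\lambda-x)w(\lambda)\,\mathrm d\lambda .
$$

The kernel $K_1=s\bar s=\frac14\operatorname{sech}^2$ is positive and corresponds to the integrand of [1, (30)]. All the others annihilate a positive function.

**Lemma 1.** *There is a real polynomial $Q_p$ of degree $p-1$ such that*

$$
K_p(\lambda-x)=Q_p(\partial_x)K_1(\lambda-x).
$$

*In particular, $Q_2(z)=-\frac34(z+\frac23)$ and $Q_3(z)=\frac58z(z+\frac65)$. For every $p\ge2$, $Q_p$ has a root $r\in(-2,2)$, and then $\mathcal K_p[e^{r\lambda}]=0$. For odd $p\ge3$ one may take $r=0$.*

*Proof.* We have $\phi'=\bar s\phi$ and $\bar s'=-2\bar s(1-\bar s)$. By induction, $\phi^{(p)}=\phi\,\bar s\,U_p(\bar s)$ for a polynomial $U_p$ of exact degree $p-1$. Likewise, $K_1^{(n)}/K_1$ is a polynomial in $\bar s$ of exact degree $n$. These polynomials form a basis, so $K_p=K_1U_p(\bar s)=Q_p(-\partial_t)K_1$ for some $Q_p$ of degree $p-1$. The explicit cases follow from

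$$
U_2=3\bar s-2,\quad U_3=15\bar s^2-18\bar s+4,\quad \frac{K_1'}{K_1}=4\bar s-2,\quad \frac{K_1''}{K_1}=24\bar s^2-24\bar s+4.
$$

For $|r|<2$, integration by parts gives $\int e^{rt}K_p=Q_p(r)\int e^{rt}K_1$. If $p=2n+1\ge3$, then $\int K_p=(-1)^n\int\phi^{(n)}\phi^{(n+1)}=0$, so $Q_p(0)=0$. Comparing leading exponentials as $t\to\mp\infty$ gives $Q_p(-2)=1$ and $Q_p(2)=(-2)^{p-1}$. For even $p$ these values have opposite signs. ∎

Associate with a grid the step profile

$$
W(\lambda)=\frac1{p!\,h_j}\int_{\lambda_j}^{\lambda_{j+1}}\prod_{i=0}^{p-1}(\lambda'-\lambda_{j-i})\,\mathrm d\lambda',\qquad \lambda\in[\lambda_j,\lambda_{j+1}),\ p\le j<N,\tag{6}
$$

with $W=0$ elsewhere. For equal steps $h$, the right side is $\gamma_ph^p$ with a constant $\gamma_p>0$. For complex $x$ put $d(x)=\pi/2-|\Im x|$. Both $G$ and $\mathcal K_pW$ are analytic where $d(x)>0$.

**Lemma 2.** *Let $p\ge2$ and $T\ge1$, and let $F:\mathbb R\to(0,1]$ satisfy $|(\log F)'|\le b<2$. Consider a grid with $\lambda_1=-T$, $\lambda_N\ge T$, $h_j\le\delta F(\lambda_j)^{1/p}$, and ratios of consecutive steps in $[1/A,A]$. Whenever $d=d(x)\ge C\delta$,*

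$$
|G(x)-1+\mathcal K_pW(x)|\le C\Big(\frac\delta d\Big)^{p+1}F(\Re x)+\frac Cd\min\bigl\{1,e^{-2(T-|\Re x|)}\bigr\}.\tag{7}
$$

*The constants depend only on $p$, $b$ and $A$.*

*Proof.* See Appendix A. ∎

## IV. Step Complexity and Applications

### A. Construction of Superconvergent Grids

Fix $p\ge2$ and a root $r$ from Lemma 1, with $r=0$ for odd $p$. Let $M\ge L+2$. We seek a grid with error $O(e^{-M})$ on $[0,L]$.

For $r\ne0$, the profile $e^{r\lambda}$ is too costly far from the spectrum. The next lemma flattens it there.

**Lemma 3.** *There are smooth functions $F:\mathbb R\to(0,1]$ and $\omega\asymp F$ such that*

$$
|(\log F)'|\le|r|,\qquad F_{\min}\triangleq\inf F\ge e^{-|r|L}M^{-C},\qquad |\omega'|\le CF,
$$

*and $|\mathcal K_p\omega|\le Ce^{-M}$ on $[0,L]$. If $r=0$, then $F\equiv1$.*

*Proof.* See Appendix B. ∎

We also need to express the remainder in (7) as the effect of a small change of profile. Let $\mathcal S=\{x:d(x)\ge1/M\}$. For $g$ analytic near $\mathcal S$ and real on $\mathbb R$, put

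$$
\|g\|=\sup_{x\in\mathcal S}\frac{d(x)^{p+1}|g(x)|}{F(\Re x)} .
$$

Set $\Lambda=M$ for $p\in\{2,3\}$, and $\Lambda=M^{p-1}/F_{\min}$ otherwise.

**Lemma 4.** *There are a convolution $\Pi$ with a bounded real kernel and a linear map $\mathcal R$ into real functions such that the following hold on $\mathbb R$.*

*(a) If $|f|\le F$, then $|\Pi f|+|(\Pi f)'|/M\le CF$ and $|\mathcal K_p(f-\Pi f)|\le Ce^{-M}$.*

*(b) If $\|g\|\le1$, then*

$$
|\mathcal Rg|+|(\mathcal Rg)'|/M\le C\Lambda(1+|\lambda|/M)^pF,\qquad |\mathcal K_p\mathcal Rg-g|\le Ce^{-M}.
$$

*Proof.* See Appendix B. ∎

**Theorem 1.** *For the solver (2) with exact denoising on centered Gaussian sources, and for all $\kappa\ge1$ and $0<\varepsilon\le\frac12$,*

$$
N_p(\kappa,\varepsilon)\le
\begin{cases}
C\min\{\varepsilon^{-1/2},\kappa^{1/6}\}\log^C(\kappa/\varepsilon),&p=2,\\
C\log^2(\kappa/\varepsilon),&p=3,\\
C\kappa^2\log^C(\kappa/\varepsilon),&p\ge4\text{ even},\\
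C\log^p(\kappa/\varepsilon),&p\ge5\text{ odd}.
\end{cases}
$$

*Proof.* Since $\log(\Lambda/F_{\min})\le CM$, we can fix a constant $C_1\ge4$ such that $T=C_1M$ satisfies $e^{-T/2}\le e^{-2M}\Lambda^{-p-1}F_{\min}$. Put $\delta=\delta_0/\Lambda$, where the small constant $\delta_0$ is chosen below. Assume that $M\ge M_0$, where $e^{-2M_0}=\delta_0^{p+1}$. Then

$$
e^{-T/2}\le\delta^{p+1}F_{\min}.\tag{8}
$$

Until $\delta_0$ is fixed, the constants $C$ do not depend on it.

*A family of grids.* Let $\mathcal U$ be the set of $M$-Lipschitz functions $u:[-T,T]\to[-\frac12,\frac12]$. It is convex and compact in the uniform norm. Extend each $u$ by $u(T)$ to the right, and define

$$
w=\omega(1+u),\qquad \lambda_1=-T,\qquad \lambda_{j+1}=\lambda_j+\delta\,w(\lambda_j)^{1/p}.
$$

We can fix one integer

$$
N\le CT\delta^{-1}F_{\min}^{-1/p}\tag{9}
$$

such that $\lambda_N>T$ for all $u\in\mathcal U$.

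The function $\log w$ is $CM$-Lipschitz, so consecutive steps have ratio $1+O(\delta M)$. By (6), the discrepancy

$$
\Delta=\Big(\frac W{\gamma_p\delta^p}-w\Big)\mathbf 1_{[1-T,T]}
$$

satisfies $|\Delta|\le C\delta MF$.

Next let $\chi(x)=(1+e^{x-T/2})^{-1}(1+e^{-x-T/2})^{-1}$. Both exponentials have positive real part on $\mathcal S$, so $|\chi|\le\min\{1,e^{T/2-|\Re x|}\}$ there. Also, $\chi=1+O(e^{-M})$ on $[0,L]$. Define

$$
g=\frac{\chi\,(G-1+\mathcal K_pW)}{\gamma_p\delta^p}.
$$

Apply Lemma 2 with a constant multiple of $\delta$. Multiplied by $|\chi|$, the last term of (7) is at most $Ce^{-T/2}/d$. Thus (8) gives $\|g\|\le C\delta$.

*A fixed point.* On $[-T,T]$ set

$$
\Phi(u)=(\mathcal Rg-\Pi\Delta)/\omega .
$$

Lemmas 3 and 4 give $|\Phi(u)|\le C\delta_0$ and $|\Phi(u)'|\le C\delta_0M$. Fix $\delta_0$ small enough that the preceding estimates apply and $\Phi(\mathcal U)\subset\mathcal U$.

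The $N$ nodes depend continuously on $u$. Hence $\Delta$ varies continuously in $L^1$. The function $g$ varies continuously on compact subsets of $\mathcal S$, and therefore in $\|\cdot\|$, because $\chi$ decays and $F_{\min}>0$. So $\Phi$ is continuous. By Schauder's theorem, a continuous self-map of a nonempty compact convex subset of a Banach space has a fixed point. We use the grid of such a fixed point.

*The error of this grid.* On $[1-T,T]$ we now have

$$
\frac W{\gamma_p\delta^p}=\omega+\mathcal Rg+(\Delta-\Pi\Delta).
$$

Outside this interval both sides are $O((1+|\lambda|/M)^p)$. Since $|K_p(t)|\le Ce^{-2|t|}$ and $T\ge4M$, that region contributes $O(e^{-M})$ to their images under $\mathcal K_p$ on $[0,L]$. Lemmas 3 and 4 then give, on $[0,L]$,

$$
\mathcal K_pW=\gamma_p\delta^pg+O(e^{-M})=\chi\,(G-1+\mathcal K_pW)+O(e^{-M}).
$$

As $\mathcal K_pW$ is bounded, it follows that $|G-1|\le Ce^{-M}$ on $[0,L]$.

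Take $M=L+\log(1/\varepsilon)+C$. By (9), $N\le CM\Lambda F_{\min}^{-1/p}$. This gives the bounds for $p\ge3$. For $p=2$ we have $r=-2/3$, so $N\le Ce^{L/3}M^C=C\kappa^{1/6}M^C$.

The other bound for $p=2$ follows from Lemma 2 with $F\equiv1$, equal steps $c\sqrt\varepsilon$, and $T=L+\log(1/\varepsilon)+C$. ∎

**Remark (Optimality at third order).** Becker et al. [16, Theorem 4.4] consider all samplers that combine the initial noise and exact scores linearly, with predetermined coefficients and query times. They show that total variation error $\varepsilon$ on Gaussians of condition number $\kappa$ takes $\Theta(\log\kappa\,\log(\sqrt k/\varepsilon))$ evaluations. This class contains (2). By Pinsker's inequality with $k=1$, we get $N_3=\Theta(\log^2\kappa)$ as $\kappa\to\infty$ with $\log(1/\varepsilon)\asymp\log\kappa$. In this regime, redesigning every coefficient of the solver gains only a constant factor over moving its time steps.

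### B. Lower Bound for the Second-Order Solver

We now show that the exponent $1/6$ is sharp. Lemma 2 is unavailable, since an arbitrary grid may have long steps and unbounded step ratios. We first show that accuracy rules out long steps inside the spectrum.

**Lemma 5.** *Let $p=2$. Then $G>0$ on $\mathbb R$. For every $h_*\in(0,1)$ there is $\varepsilon_*\in(0,1)$ such that, for any grid, each closed interval of length $h_*$ on which $|G-1|\le\varepsilon_*$ contains a node.*

*Proof.* See Appendix C. ∎

The grid remains arbitrary outside $[0,L]$. The next lemma describes the effect of that part through analyticity in $\nu=e^{2x}$. We identify a half-plane $\Re x\le\lambda$ with the disk $|\nu|\le e^{2\lambda}$.

**Lemma 6.** *Let $p=2$, let $h_*$ be below a small absolute constant, and suppose that $L'=L-\log(1/h_*)\ge10$. Assume that $G\le2$ on $[0,L]$ and that every closed subinterval of length $h_*$ contains a node. Let $j_0$ and $j_1$ index the second and the last node in $[0,L']$, and put*

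$$
w_j=\frac{h_j^3}6+\frac{h_j^2h_{j-1}}4,\qquad v_j=h_*\sum_{l=j}^{j_1-1}e^{j-l}w_l+e^{j-j_1}.
$$

*Then, for $x\in[1,L']$,*

$$
G(x)-1=-\sum_{j=j_0}^{j_1-1}w_jK_2(t_j)+\sum_{j=j_0}^{j_1}R_j(x)+O(e^{-2x}).\tag{10}
$$

*Each $R_j$ is analytic in $\nu$ on the disk $\Re x\le\lambda_j-1$. On that disk and for real $x\le L'$, it satisfies $|R_j|\le Cv_je^{-2|\Re t_j|}$. All constants are absolute.*

*Proof.* See Appendix D. ∎

**Theorem 2.** *For every $\theta\in(0,\frac16)$ there is $c_\theta>0$ such that, for all $\kappa\ge1$ and $0<\varepsilon\le\frac12$,*

$$
N_2(\kappa,\varepsilon)\ge c_\theta\min\{\varepsilon^{-1/2},\kappa^{1/6-\theta}\}.
$$

*Proof.* Fix an integer $n\ge1/\theta$. Constants may now depend on $n$, but not on the number $h_*\le1/(4n+4)$, which is chosen below in terms of $\theta$.

Take a grid meeting Definition 1, so that $|G-1|\le2\varepsilon$ on $[0,L]$. We may assume that $2\varepsilon\le\varepsilon_*$ and that $L$ is large in terms of $\theta$, since otherwise $N\ge1$ proves the claim. Lemmas 5 and 6 then give (10).

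*Filtering the remainders.* Let $\zeta$ be a smooth probability density supported in $[-1,1]$, and define

$$
\mathcal Df=\prod_{m=1}^n\Big(1-\frac{\partial_x}{2m}\Big)(\zeta*f).
$$

This operator annihilates $\nu,\dots,\nu^n$ and satisfies $|\mathcal Df(x)|\le C\sup_{|x'-x|\le1}|f(x')|$. With all functions evaluated at $\lambda-x$, direct differentiation gives

$$
\Big(1-\frac{\partial_x}{2m}\Big)s\bar s^{\,m}=\frac{m+1}m\,s\bar s^{\,m+1}.
$$

Consequently, with $E(t)=\min\{e^{2t},e^{-2(n+1)t}\}$,

$$
\Psi(x)\triangleq\mathcal D\Big[\sum_{j=j_0}^{j_1-1}w_jK_1(\lambda_j-\cdot)\Big](x)\asymp\sum_{j=j_0}^{j_1-1}w_jE(t_j).\tag{11}
$$

We claim that $|\mathcal DR_j(x)|\le Cv_jE(t_j)$ for $x\le L'-1$. For $t_j\le3$ this follows from the bound on $R_j$. For $t_j>3$, note that $R_j$ vanishes at $\nu=0$ and is at most $Cv_j$ on its disk. Its Taylor polynomial of degree $n$ is therefore annihilated. By Cauchy's estimate, the Taylor remainder is $O(v_je^{-2(n+1)t_j})$ on $[x-1,x+1]$, which proves the claim.

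For $j_0\le j\le l\le j_1$, we have $E(t_j)\le e^{2(n+1)h_*(l-j)}E(t_l)\le e^{(l-j)/2}E(t_l)$. Summing the geometric series gives

$$
\sum_jv_jE(t_j)\le Ch_*\Psi(x)+Ce^{-2(n+1)(L'-x)} .
$$

*A differential inequality.* Apply $\mathcal D$ to (10) and use $Q_2(z)=-\frac34(z+\frac23)$. On $[2,L'-1]$ we obtain

$$
\Psi'+\Big(\frac23-Ch_*\Big)\Psi\le C\big(\varepsilon+e^{-2x}+e^{-2(n+1)(L'-x)}\big).
$$

Choose $h_*$ so that $Ch_*\le\theta$. Since $w_j\le h_j$, we have $\Psi(2)\le C$. Integration yields

$$
\Psi(x)\le C\big(\varepsilon+e^{-(2/3-\theta)x}+e^{-2(n+1)(L'-x)}\big).
$$

At $x_*=(1-\theta)L'$, the right side is at most $C(\varepsilon+e^{-(2/3-2\theta)L'})$.

The steps that start in $[x_*-2,x_*]$ number at most $N$ and have total length at least one. By Hölder's inequality, their cubes sum to at least $N^{-2}$. Hence (11) gives $\Psi(x_*)\ge cN^{-2}$. Since $e^{L'}=h_*\sqrt\kappa$, the theorem follows. ∎

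**Remark (High dimension).** Let $\kappa=k$, which covers the power-law spectrum $\mu_\ell=1/\ell$, and require a small constant total KL divergence. Then $\varepsilon\asymp k^{-1/2}$. Over this class of sources, DDIM needs $\Omega(k^{1/2})$ steps. The optimal counts for orders two and three are $k^{1/6+o(1)}$ and $\Theta(\log^2k)$.

### C. Comparison of Time Discretization Strategies

The power-uniform grids of [1], on the range $[-T,T]$, are

$$
\lambda_j=T\operatorname{sign}(u_j)|u_j|^\rho,\qquad u_j=-1+\frac{2(j-1)}{N-1}.\tag{12}
$$

The first-order KL divergence leads [1] to choose $\rho=1.5$ or $2$ over the uniform grid $\rho=1$. At third order the asymptotic ranking is the opposite.

**Corollary 1.** *Fix a centered nondegenerate Gaussian source. Use $p=3$ and the grid (12) with $T=2\log N$. As $N\to\infty$:*

*(a) For $\rho=1$, the KL divergence is $O(N^{-8}\log^8N)$.*

*(b) For each $\rho>1$, it is $\Theta(N^{-6}\log^{6/\rho}N)$, unless all eigenvalues lie in a discrete subset of $(0,\infty)$ that depends only on $\rho$.*

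*Proof.* The steps are $O(T/N)$, and their consecutive ratios are bounded in terms of $\rho$. Lemma 2 with $F\equiv1$ gives $G-1=-\mathcal K_3W+O((T/N)^4)$ at each fixed real $x$.

For $\rho=1$, $W$ is constant on its support. Since $\int K_3=0$, we get $\mathcal K_3W=O(e^{-2T})$, and (3) proves (a).

For $\rho>1$, the function $W/[\gamma_3(2\rho T^{1/\rho}/N)^3]$ converges almost everywhere to $|\lambda|^{3-3/\rho}$ and is $O((1+|\lambda|)^3)$. Its image under $\mathcal K_3$ thus converges to $Q_3(\partial)f$, where $f=\mathcal K_1[|\lambda|^{3-3/\rho}]$. The function $f$ is even and unbounded, so it is not of the form $c_1+c_2e^{-6x/5}$. Hence the analytic function $Q_3(\partial)f$ has only isolated zeros, and (3) proves (b). ∎

This asymptotic statement does not conflict with the image experiments of [1], which concern trained models and limited budgets.

## V. Conclusion

On Gaussian sources with exact denoising, DDIM is the only solver in the family (2) whose optimally scheduled error obeys a power law. At third order, scheduling alone gives $O(\log^2(\kappa/\varepsilon))$ steps. At second order, it improves the rate once the budget reaches about $\kappa^{1/6}$, and this exponent is sharp.

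The grids of Theorem 1 come from an existence argument with unoptimized constants. They also extend beyond the spectrum by at least a constant multiple of $\log(\kappa/\varepsilon)$ in log-SNR. Explicit grids, solvers with correctors or modified coefficients, and non-Gaussian sources are left open.

## Appendix A: Proof of Lemma 2

Put $\xi=\Re x$ and $\varrho(\lambda)=\min\{1,|\lambda-\xi|+d\}$. For $t=\lambda-x$ we have $|1+e^{\pm2t}|\asymp\varrho\max\{1,e^{\pm2\Re t}\}$. The formula $\phi^{(n)}=\phi\bar sU_n(\bar s)$ then gives, for $n\ge1$,

$$
|\phi|\le C\varrho^{-1/2}\min\{1,e^{\Re t}\},\qquad |\phi^{(n)}|\le C\varrho^{-n-1/2}\min\{e^{\Re t},e^{-2\Re t}\}.\tag{13}
$$

Thus $|\phi\phi^{(n)}|\le CH_n$, where $H_n(\lambda)=\varrho^{-n-1}e^{-2|\lambda-\xi|}$. Since $d\ge C\delta$, these majorants and $F$ change by bounded factors over $p$ consecutive steps. Moreover,

$$
W\le C\delta^pF,\qquad \int H_nF\,\mathrm d\lambda\le Cd^{-n}F(\xi),
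$$

where the second bound uses $b<2$.

For $j\ge p$, the interpolation error in (5) is $\prod_{i<p}(\lambda-\lambda_{j-i})$ times a divided difference. By the Hermite–Genocchi formula, this divided difference is an average of $\phi^{(p)}/p!$ over $[\lambda_{j-p+1},\lambda_{j+1}]$. Therefore

$$
\tau_j=\int_{\lambda_j}^{\lambda_{j+1}}W(\lambda)\bigl[K_p(\lambda-x)+O(\delta H_{p+1}(\lambda))\bigr]\mathrm d\lambda .
$$

Summing gives

$$
\sum_{j\ge p}\tau_j=\mathcal K_pW+O\bigl((\delta/d)^{p+1}F(\xi)\bigr),\qquad \sum_{j\ge p}|\tau_j|\le C(\delta/d)^pF(\xi).\tag{14}
$$

For the starting steps $j<p$, the same argument gives $|\tau_j|\le C(\delta/d)^2e^{-2|T+\xi|}$. In particular, $\tau\triangleq\sum_j|\tau_j|\le C(\delta/d)^2$.

Bounded step ratios make the Lagrange basis polynomials bounded on $[\lambda_j,\lambda_{j+1}]$. The last term of (4) is therefore at most $C\delta/d$ times the sum of the preceding $p-1$ increments $|a_{i+1}-a_i|$. With $V=\sum_j|a_{j+1}-a_j|$, we obtain

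$$
V\le\tau(|a_1|+V)+C(\delta/d)V,
$$

so $V\le2\tau|a_1|$. Summing (4) now yields

$$
G=\phi(t_N)\phi(-t_1)\Big[1-\sum_j\tau_j+O(\tau\delta/d)\Big].
$$

If $|\xi|\le T-1$, the prefactor is $1+O(e^{-2(T-|\xi|)})$, and (14) proves (7). Otherwise, (13) gives $|G|\le C/d$. Since $|\mathcal K_pW|\le C$, (7) holds in this case too. ∎

## Appendix B: Proofs of Lemmas 3 and 4

For $f$ analytic near the strip $|\Im x|\le\pi/2$ and of polynomial growth in it, define

$$
(\mathcal Af)(\lambda)=\frac2\pi\int_{-\pi/2}^{\pi/2}f(\lambda+\mathrm iy)\,\mathrm dy .
$$

Then, on $\mathbb R$,

$$
\mathcal K_1\mathcal Af=f,\qquad \mathcal K_p\mathcal Af=Q_p(\partial)f.\tag{15}
$$

This is Stieltjes inversion in logarithmic variables. To verify it, note that $\mathcal K_1$ and $\mathcal A$ have the reciprocal Fourier multipliers $\frac{\pi\xi}{4\sinh(\pi\xi/2)}$ and $\frac{4\sinh(\pi\xi/2)}{\pi\xi}$. This proves the first identity for $f(x)e^{-\eta x^2}$. Let $\eta\downarrow0$ by dominated convergence, and then apply Lemma 1.

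### A. Proof of Lemma 3

For a constant $0<\beta\le1/4$, let

$$
\vartheta(x)=\bigl(1-\exp(-4Me^{\beta x})\bigr)\bigl(1-\exp(-4Me^{\beta(L-x)})\bigr).
$$

On $\mathbb R$ we have $0<\vartheta<1$ and $\int\vartheta\le L+\frac2\beta(1+\log4M)$. For $|\Im x|\le2$, the arguments of $e^{\pm\beta x}$ are at most $1/2$ in absolute value, so $|\vartheta|\le4$ and $|\vartheta'|\le C\beta$. Within distance one of $[0,L]$, we have $|\vartheta-1|\le Ce^{-M}$.

Let $F$ be the multiple of $\exp(r\int_0^x\vartheta)$ whose supremum on $\mathbb R$ is one, and put $\omega=\mathcal AF$. For $|y|\le2$,

$$
F(\lambda+\mathrm iy)=F(\lambda)\exp\bigl(\mathrm ir\vartheta(\lambda)y+O(\beta)\bigr).
$$

With $\operatorname{sinc}v=(\sin v)/v$, this gives

$$
\omega(\lambda)=F(\lambda)\bigl[2\operatorname{sinc}(\pi r\vartheta(\lambda)/2)+O(\beta)\bigr].
$$

The sinc factor is at least $\operatorname{sinc}(\pi r/2)>0$, because $|r|<2$. Fix $\beta$ small enough that $\omega\asymp F$. The bounds on $F'$, $F_{\min}$ and $\omega'$ follow from $F'=r\vartheta F$.

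Finally, write $Q_p(z)=\tilde Q(z)(z-r)$. By (15), $\mathcal K_p\omega=\tilde Q(\partial)[r(\vartheta-1)F]$. Cauchy's estimate bounds this by $Ce^{-M}$ on $[0,L]$. ∎

### B. Proof of Lemma 4

Let $\Pi$ be convolution with the damped de la Vallée Poussin kernel

$$
\mathsf k(t)=\frac{\cos Mt-\cos2Mt}{\pi Mt^2}\,e^{-t^2}=\frac{e^{-t^2}}M\int_M^{2M}\frac{\sin\Omega t}{\pi t}\,\mathrm d\Omega .
$$

It is entire, and

$$
|\mathsf k(t+\mathrm iy)|\le\frac{CMe^{-t^2}}{1+M^2t^2},\qquad t\in\mathbb R,\ |y|\le2/M.\tag{16}
$$

If $g$ is analytic and bounded on $|\Im x|\le1$, then

$$
\sup_{\mathbb R}|\Pi g-g|\le Ce^{-M}\sup_{|\Im x|\le1}|g|.\tag{17}
$$

To see this, move the contour of $\int\frac{\sin\Omega t}{\pi t}e^{-t^2}g(x-t)\,\mathrm dt$ to $\Im t=-1$. Then split the sine and move the part containing $e^{\mathrm i\Omega t}$ to $\Im t=1$. The residue contributes $g(x)$, and both remaining integrals are $O(e^{-\Omega}\sup|g|)$. Averaging over $\Omega$ gives (17).

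*Part (a).* The first bound follows from (16), Cauchy's estimate and $|(\log F)'|<2$. For the second, $\Pi$ commutes with $\mathcal K_p$, and $\mathcal K_pf$ is analytic and bounded by $C$ on $|\Im x|\le1$. Apply (17).

*Part (b).* The function $\Pi g$ is entire. Move its defining integral to the horizontal line in $\mathcal S$ closest to $x$, and use (16). This is possible for $|\Im x|\le\pi/2+1/M$. Together with Cauchy's estimate, it gives

$$
|\Pi g(x)|+\frac{|(\Pi g)'(x)|}M\le\frac{CF(\Re x)}{\max\{d(x),1/M\}^{p+1}},\qquad |\Im x|\le\frac\pi2.\tag{18}
$$

Solve $Q_p(\partial)f=\Pi g$ on $\mathbb R$ one factor at a time. Invert $\partial-z$ by $\psi\mapsto\int_{x_z}^xe^{z(x-x')}\psi(x')\,\mathrm dx'$. Here $x_z$ is $+\infty$, $-\infty$ or $0$ according as $\Re z$ is positive, negative or zero. At the end take the real part. We claim that

$$
\sum_{n=0}^{p-1}|f^{(n)}(\lambda)|\le C\Lambda(1+|\lambda|/M)^pF(\lambda).\tag{19}
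$$

The derivatives are linear combinations of $\Pi g$ and the successive solutions, so it suffices to bound those. A root off the imaginary axis preserves polynomial bounds, and a root on it costs one factor $1+|\lambda|$. This proves (19) for $p\ge4$. It also proves it for $p=3$, where $F\equiv1$ and only one root is on the axis. For $p=2$, the only root is $r=-2/3$, and for $x'\le x$,

$$
e^{r(x-x')}\frac{F(x')}{F(x)}\le\min\{1,e^{CM-|r|(x-x')}\}.
$$

The integral of the right side over $x'\le x$ is $O(M)$, which proves (19).

The solution $f$ extends to an entire function. The fundamental solution of $Q_p(\partial)$ vanishes to order $p-2$ at the origin. Variation of constants along a vertical segment therefore gives, for $0\le y\le\pi/2$,

$$
|f(\lambda\pm\mathrm iy)|\le C\sum_{n=0}^{p-2}|f^{(n)}(\lambda)|+C\int_0^y(y-y')^{p-2}|\Pi g(\lambda\pm\mathrm iy')|\,\mathrm dy'.
$$

In particular, $f$ has polynomial growth in the strip.

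Put $\mathcal Rg=\mathcal Af$. After integration over $y$, (18) bounds the last term above by

$$
CF(\lambda)\int_0^{\pi/2}\frac{v^{p-1}\,\mathrm dv}{\max\{v,1/M\}^{p+1}}\le CMF(\lambda).
$$

Since $M\le\Lambda$, this proves the bound on $\mathcal Rg$. The same argument applied to $Q_p(\partial)f'=(\Pi g)'$ bounds its derivative. Finally, (15) gives $\mathcal K_p\mathcal Rg=\Pi g$, and (17) completes the proof. ∎

## Appendix C: Proof of Lemma 5

Let $p=2$. Put $S_1=0$, $S_j=(D_j-D_{j-1})/h_{j-1}$, and $\psi(h)=h-1+e^{-h}\le h^2/2$. Substituting $y_j=D_j/s_j$ into (2) gives $D_1=s_1e^{-t_1}$ and

$$
h_jS_{j+1}=\bar s_{j+1}(e^{h_j}-1)D_j+s_{j+1}\psi(h_j)S_j,\qquad D_{j+1}=D_j+h_jS_{j+1}.\tag{20}
$$

For real $x$ all coefficients are positive, so $G>0$. Moreover, $0\le S_j\le D_j$. Indeed, $S_j\le D_j$ implies $D_{j+1}\le e^{h_j}D_j$, and hence

$$
\beta'_{j+1}\triangleq\frac{h_jS_{j+1}}{D_{j+1}}\le1-e^{-h_j}\le\min\{h_j,1\}.\tag{21}
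$$

We need a stability estimate that is uniform over all grids.

**Proposition 1.** *Fix a real $x$ and $A\ge1$. In $D_1$ and (20), multiply both $s_j$ and $\bar s_j$ by $m_j\in[1,1+Ae^{-2|t_j|}]$. The resulting output satisfies $\tilde D_N\le e^{CA}G(x)$, with $C$ absolute.*

*Proof.* Let $\beta_j\in[0,1]$ be the fraction of $h_jS_{j+1}$ contributed by the second term in (20). The bounds $\tilde D_j\le V_jD_j$ and $\tilde S_j\le m_jV_jS_j$ hold by induction, with $V_1=m_1$ and

$$
V_{j+1}=V_j\bigl(1+\beta_j(m_j-1)\bigr)\bigl(1+\beta'_{j+1}(m_{j+1}-1)\bigr).
$$

It therefore suffices to bound $\sum_j\beta_je^{-2|t_j|}$ and $\sum_j\beta'_je^{-2|t_j|}$ by absolute constants.

Over the nodes in any unit interval, both $\sum\min\{h_j,1\}$ and $\sum\min\{h_{j-1},1\}$ are at most $2$. By (21), this handles the second sum. It also handles the terms of the first sum with $h_j>1/8$.

For the other terms, put $X_j=S_j/(\bar s_jD_j)\le1/\bar s_j$. If $h_j\le1/8$, then $s_{j+1}\bar s_j/\bar s_{j+1}=s_je^{2h_j}\le2$, so (20) gives

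$$
\beta_j\le h_jX_j,\qquad X_{j+1}\le2+X_j/4 .
$$

In a maximal run of such steps beginning at index $i$, we thus have $X_j\le4+4^{i-j}/\bar s_i$. Using $\beta_j\le1$ and $\min\{1,v\}\le\sqrt v$, we obtain

$$
\beta_j\le4h_j+2^{i-j}\bar s_i^{-1/2}\le4h_j+2^{i-j+1}e^{|t_i|}.
$$

The terms $4h_j$ are summed as before. Within the run, $e^{-2|t_j|}\le e^{-2|t_i|}e^{(j-i)/4}$, so the remaining terms contribute at most $Ce^{-|t_i|}$. Different runs start at least $1/8$ apart, so these contributions have a bounded sum. ∎

To prove Lemma 5, suppose that no $\varepsilon_*$ works. After translation, there is a sequence of grids with no node in $[-h_*/2,h_*/2]$ whose gains tend uniformly to $1$ on that interval.

These gains are analytic on the whole vertical strip $|\Re x|<h_*/4$. On it,

$$
|s(t_j)|\le m_js(\Re t_j),\qquad |\bar s(t_j)|\le m_j\bar s(\Re t_j),\qquad m_j=\coth|\Re t_j| ,
$$

and $m_j\le1+Ae^{-2|\Re t_j|}$ with $A=2/(1-e^{-h_*/2})$. Taking absolute values in (20) and applying Proposition 1 gives $|G(x)|\le e^{CA}G(\Re x)$.

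By Montel's theorem, a subsequence converges to an analytic function on the strip. The limit equals $1$ on a real interval, and hence everywhere. However, $s_j$ and $\bar s_j$ have period $\mathrm i\pi$, while $e^{-t_1}$ changes sign under that shift. Every gain therefore satisfies $G(x+\mathrm i\pi)=-G(x)$, a contradiction. ∎

## Appendix D: Proof of Lemma 6

Let $j_2$ index the last node in $[0,L]$. Then $h_j\le h_*$ for $j_0-1\le j<j_2$. With $b_j=(a_j-a_{j-1})/h_{j-1}$, equation (4) reads

$$
h_jb_{j+1}=-\tau_ja_j+\phi_{j+1}\phi_{j-1}\psi(h_j)b_j,\qquad a_{j+1}=a_j+h_jb_{j+1}.
$$

The output is a linear function of the state at index $j$, which we write as $G=A_ja_j+B_jb_j$. Its coefficients obey

$$
A_j=A_{j+1}-\tau_jZ_j,\qquad B_j=\phi_{j+1}\phi_{j-1}\psi(h_j)Z_j,\qquad Z_j=A_{j+1}+\frac{B_{j+1}}{h_j}.\tag{22}
$$

*Step 1: The nodes before the spectrum.* For real $x$ put $z_j=e^{t_j}y_j$, so that $z_1=1$ and $D_j=s_je^{-t_j}z_j\le e^{t_j}z_j$. Equation (2) and $0\le S_j\le D_j$ give

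$$
0\le\frac{z_{j+1}}{z_j}-1\le h_je^{t_j+t_{j+1}}\le\frac{e^{2t_{j+1}}-e^{2t_j}}2 .\tag{23}
$$

The last bound telescopes, and the middle one controls the difference quotient. Since $a_j=\phi(-t_j)z_j$ and $\lambda_{j_0}\le1$, for $x\ge1$ we get

$$
a_{j_0}=1+O(e^{-2x}),\qquad b_{j_0}=O(e^{-2x}).\tag{24}
$$

*Step 2: The nodes after the spectrum.* Put $x_2=\lambda_{j_2}$, and write $G=\ell_1D_{j_2}+\ell_2S_{j_2}$. By (20), $\ell_1$ and $\ell_2$ are polynomials with nonnegative coefficients in the $s_j$ and $\bar s_j$ with $j>j_2$.

On the disk $\Re x\le x_2-1$, the moduli of these variables are at most $m_j=1+2e^{-2(\lambda_j-x_2)}$ times their values at $x_2$. Apply Proposition 1 at $x_2$, with $m_j=1$ for $j\le j_2$. It gives

$$
|\ell_1(x)|\,D_{j_2}(x_2)+|\ell_2(x)|\,S_{j_2}(x_2)\le CG(x_2)\le C .
$$

At $x_2$, (23) gives $D_{j_2}\ge D_{j_2-1}\ge c$, and (20) gives $S_{j_2}\ge\bar s_{j_2}D_{j_2-1}\ge c$. Hence $\ell_1$ and $\ell_2$ are bounded on the disk. So are the analytic functions

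$$
A_{j_2}=\ell_1\phi_{j_2}+\ell_2\frac{\phi_{j_2}-\phi_{j_2-1}}{h_{j_2-1}},\qquad B_{j_2}=\ell_2\phi_{j_2-1},
$$

where $\phi(\lambda-x)=(1+\nu e^{-2\lambda})^{-1/2}$.

At $\nu=0$ we have $\bar s_j=0$ and $\phi=\ell_1=1$, so $A_{j_2}=1$. The Schwarz lemma now yields

$$
|A_{j_2}-1|\le Ch_*,\qquad |B_{j_2}|\le C\qquad(\Re x\le L').\tag{25}
$$

*Step 3: The nodes within the spectrum.* Let $\Omega_j$ consist of the points with $\Re x\le L'$ that are real or satisfy $\Re x\le\lambda_j-1$. These sets increase with $j$.

Let $j_0\le j<j_2$. For $x\in\Omega_j$ and $\lambda\in[\lambda_{j-1},\lambda_{j+1}]$, the bounds (13) hold with $\varrho=1$. The Hermite–Genocchi formula requires no bound on step ratios, and it gives

$$
\tau_j=w_j\bigl[K_2(t_j)+O(h_*e^{-2|\Re t_j|})\bigr].\tag{26}
$$

Put $Y_j=\max\{|A_j|,|B_j|\}$. Since $w_j/h_j\le h_*h_j$, (22) implies, on $\Omega_j$,

$$
|A_j-A_{j+1}|\le Ch_*h_je^{-2|\Re t_j|}Y_{j+1},\qquad |B_j|\le Ch_j^2|A_{j+1}|+Ch_j|B_{j+1}|.
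$$

We have $\sum_{j_0\le j<j_2}h_je^{-2|\Re t_j|}\le C$. For small $h_*$, backward induction from (25) therefore gives $Y_j\le C$ and $|A_j-1|\le Ch_*$ on $\Omega_j$.

Now iterate the inequality for $B_j$ from index $j_1$, with $Ch_*\le1/e$. For $j<j_1$ this yields, on $\Omega_j$,

$$
|B_{j+1}|\le C\sum_{l=j+1}^{j_1-1}e^{j-l}h_l^2+Ce^{j-j_1}.\tag{27}
$$

For $j<j_1$, define $R_j=w_jK_2(t_j)-\tau_jZ_j$. By (26),

$$
|R_j|\le Ch_*\bigl(w_j+h_j|B_{j+1}|\bigr)e^{-2|\Re t_j|}.
$$

Combining (27) with $h_jh_l^2\le h_j^3+h_l^3\le6(w_j+w_l)$ gives $|R_j|\le Cv_je^{-2|\Re t_j|}$ on $\Omega_j$.

Define also $R_{j_1}=A_{j_1}-1$. Each $R_j$ involves only log-SNR values $\lambda\ge\lambda_{j-1}$, so it is analytic in $\nu$ on the stated disk. The function $R_{j_1}$ is bounded on $\Omega_{j_1}$. It vanishes at $\nu=0$, because every $\tau_j$ does. The Schwarz lemma gives its required bound on the disk, and at the remaining real points $|t_{j_1}|\le1$.

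Finally, (24) and (22) give, for $x\in[1,L']$,

$$
G=A_{j_0}+O(e^{-2x})=A_{j_1}-\sum_{j=j_0}^{j_1-1}\tau_jZ_j+O(e^{-2x}),
$$

which is (10). ∎
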